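\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\PoS}{\operatorname{PoS}}
\newcommand{\POPoA}{\operatorname{POPoA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A $\ln H_n+O(1)$ Upper Bound on the Price of Stability of Undirected
Network Design Games with Arbitrary Terminal Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a network design game, each of $n$ players buys edges that connect her
terminals, and the users of an edge split its cost equally. The potential
method bounds the price of stability of such a game by $\rho$, the ratio of
the minimum potential to the optimal cost, and $\rho$ is at most the harmonic
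number $H_n$. For undirected graphs with one terminal pair per player, the
bound $H_n$ was lowered to $H_{n/2}+o(1)$ and, recently, to
$O((\log\log n)^2)$. We prove that every undirected game has price of stability
at most $\ln\rho+C$, where $C$ is an absolute constant. This gives the bound
$\ln\ln n+O(1)$, with leading coefficient one. The number of players can be
replaced by the cost-weighted average load of an edge of the optimum, and each
player may have any number of terminal pairs. The theorem also holds when every
edge $e$ with $k$ users costs $c_ek^\beta$, for a common $\beta\in(0,1]$. There
it gives $\ln(1/\beta)+O(1)$ for any number of players, whereas the tight bound
for directed graphs is $1/\beta$.
\end{abstract}

\section{Introduction}

Network design games with fair cost sharing are due to Anshelevich et
al.~\cite{original}. There are $n$ players and a graph with edge costs. Each
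player selects edges that connect her terminals, and the cost of a selected
edge is divided equally among the players who selected it. In the most studied
version a player has a single pair of terminals and selects a path. The model
of~\cite{original} also allows larger sets of terminals, and edge costs that
grow concavely with the number of users.

A Nash equilibrium of this game can be $n$ times as expensive as an optimal
network. The \emph{price of stability} compares the optimum with the cheapest
equilibrium instead. The standard way to bound it is to study a global
minimizer of Rosenthal's potential~\cite{rosenthal}, which is always an
equilibrium. Its cost is at most its potential, so the price of stability is at
most
\[
  \rho=\frac{\text{minimum potential}}{\text{optimal cost}}
  \le H_n=1+\frac12+\dots+\frac1n .
\]
On directed graphs the bound $H_n$ cannot be improved~\cite{original}.

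Progress on undirected graphs has been slow. All results in this paragraph
concern one terminal pair per player. Disser et al.~\cite{disser} proved the
upper bound $(1-\Theta(n^{-4}))H_n$, and Mamageishvili, Mihal\'ak and
Montemezzani~\cite{mmm} improved it to $H_{n/2}+o(1)$. For multicast games,
where the players have a common target, Li~\cite{li} obtained
$O(\log n/\log\log n)$. Constant bounds are known for broadcast
games~\cite{broadcast} and for multicast games on quasi-bipartite
graphs~\cite{freeman}. The work closest to ours is a recent paper of
Mamageishvili~\cite{group}, who proved $2\ln H_n+13$ for multicast games and
$O((\log\log n)^2)$ for arbitrary pairs. From below, Bil\`o et al.~\cite{lower}
gave games whose price of stability approaches $348/155$, and Kawase and
Makino~\cite{km} showed that a potential minimizer can cost
$\Omega(\sqrt{\log\log n})$ times the optimum.

We show that on undirected graphs the bound $\rho$ can be replaced, game by
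game, with
\[
  \ln\rho+C
\]
for an absolute constant $C$. In particular, the price of stability is at most
$\ln H_n+C=\ln\ln n+O(1)$. This improves the order of the general bound
of~\cite{group}, and it halves the leading term of the multicast bound. The
constant $C$ is large, so these comparisons are asymptotic. No step of the proof
loses a factor that depends on the size of the game, and this has three further
consequences.
\begin{itemize}
\item The bound depends only on how heavily edges are shared. If $\bar k$ is
the cost-weighted average load in an optimum, the price of stability is at most
$\ln(1+\ln\bar k)+C$, whatever the number of players. Moreover, for every $k$,
the edges of a potential minimizer with at most $k$ users cost at most
$\ln H_k+C$ times the optimum.
\item A player may have any number of terminal pairs, so that her strategies
are Steiner trees or Steiner forests, and $n$ still counts only the players.
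Splitting such a player into one player per pair would change the cost shares,
so results for single pairs do not apply directly. We know of no earlier
$o(\log n)$ bound in this setting.
\item If every edge $e$ with $k$ users costs $c_ek^\beta$, for a common
$\beta\in(0,1]$, the price of stability is at most $\ln(1/\beta)+C$. On
directed graphs it can be arbitrarily close to $1/\beta$.
\end{itemize}

As in~\cite{mmm}, we compare a potential minimizer with profiles in which many
players move at once. From~\cite{group} we take the plan of building one
comparison for each load threshold, bounding the potential of the edges below
the threshold, and finishing with a summation by parts. For arbitrary pairs,
the comparisons of~\cite{group} rest on the flow-cut gap and on randomized
rounding, and they overload edges by factors polylogarithmic in $n$. We do not
try to bound the largest load. We bound a small fractional moment of the loads,
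which suffices for a slowly growing potential and can be done with a constant
loss. The main new ingredient is a statement about distances: any tree can be
replaced by a backbone of half its size and an access network of linear size,
so that any two vertices of the tree reach a common backbone component (or
meet) within a constant multiple of their distance.

\section{Preliminaries}

A \emph{game} $G$ consists of a finite undirected graph $(V,E)$, edge costs
$c_e\ge0$, an exponent $\beta\in[0,1]$, and a set of terminal pairs for each
player $i=1,\dots,n$. Every terminal pair is connected in the graph. A
\emph{strategy} of player $i$ is an inclusion-minimal edge set $P_i$ that
connects each of her pairs. Every strategy is thus a forest. For a
\emph{profile} $P=(P_1,\dots,P_n)$, the \emph{load} $k_e(P)$ is the number of
players $i$ with $e\in P_i$, and $E(P)$ is the set of edges of positive load.
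Player $i$ pays $\sum_{e\in P_i}c_e\,k_e(P)^{\beta-1}$, so the \emph{social
cost} is
\[
  \cost(P)=\sum_{e\in E(P)}c_e\,k_e(P)^\beta .
\]
A profile is a \emph{Nash equilibrium} if no player can pay less by changing
only her own strategy. The \emph{Shapley network design games}
of~\cite{disser,mmm,group} are the games with $\beta=0$ and one pair per player.

Let $\varphi(k)=\sum_{j=1}^kj^{\beta-1}$, with $\varphi(0)=0$. For $\beta=0$
this is $H_k$. The function
\[
  \Phi(P)=\sum_{e\in E}c_e\,\varphi(k_e(P))
\]
is an exact potential~\cite{rosenthal}, so its global minimizers are Nash
equilibria. Let $\OPT$ be the minimum social cost. If $\OPT=0$, all potential
minimizers have cost zero, so we assume $\OPT>0$. The \emph{price of stability}
$\PoS(G)$ is the smallest cost of a Nash equilibrium divided by $\OPT$. The
\emph{potential-optimal price of anarchy} $\POPoA(G)$~\cite{km} is the largest
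cost of a potential minimizer divided by $\OPT$. Put
$\rho(G)=\min_P\Phi(P)/\OPT$. For $k\ge1$ we have
$k^\beta\le\varphi(k)\le k^\beta\min\{H_k,1/\beta\}$, where $1/0=\infty$. Hence
\begin{equation}\label{eq:classical}
  1\le\PoS(G)\le\POPoA(G)\le\rho(G)\le\min\{H_n,1/\beta\}.
\end{equation}

These inequalities also hold on directed graphs, where the example
of~\cite{original} adapts to every $\beta$. Give player $i$ a private arc with
$c_e=i^{\beta-1}$ to a common target, and free access to a shared arc with
$c_e=1+\epsilon$ to that target. Among any users of the shared arc, the one with
the largest index prefers her private arc. So the only equilibrium costs
$\varphi(n)$, while $\OPT\le(1+\epsilon)n^\beta$. For $\beta>0$, the ratio
$\varphi(n)/n^\beta$ tends to $1/\beta$.

We use a continuous version of $\varphi$, namely
$h(z)=1+\int_1^zu^{\beta-1}\,du$ for real $z\ge1$. A reader interested only in
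$\beta=0$ may take $h(z)=1+\ln z$ throughout. For integers $k\ge1$ and reals
$x,z\ge1$, the definition gives
\begin{align}
  &\varphi(k)\le h(k)\le\varphi(k)+1\le2\varphi(k),\label{eq:h1}\\
  &z^\beta=1+\beta(h(z)-1)\le h(z),\qquad k^\beta\le1+\beta\varphi(k),
   \label{eq:h2}\\
  &h(xz)=h(x)+x^\beta(h(z)-1)\le h(x)h(z),\label{eq:h3}\\
  &h(z)-1\le z^\beta\ln z,\qquad
   h(z)-1\le(z^p-1)/p\quad\text{for all }p>0\text{ with }p\ge\beta.
   \label{eq:h4}
\end{align}

For edge weights $w\ge0$, we write $w(F)$ for the weight of an edge set $F$ and
$d_w$ for the shortest-path distance. For $S\subseteq V$, the cut $\partial S$
consists of the edges with exactly one end in $S$. Every vertex counts as
connected to itself, at distance zero, in every subgraph. We need two classical
results.

\begin{fact}[Gomory and Hu~\cite{gh}]\label{fact:gh}
For any non-negative edge capacities there is a tree on $V$, not necessarily a
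subgraph, such that deleting any tree edge $ab$ splits $V$ into the two sides
of a minimum $a$-$b$ cut of the graph.
\end{fact}

\begin{fact}[Agrawal, Klein and Ravi~\cite{akr}; Goemans and
Williamson~\cite{gw}]\label{fact:sf}
Let $V$ be partitioned into classes, and let $w,x\in\mathbb R_{\ge0}^E$.
Suppose that $x(\partial S)\ge1$ whenever $S$ separates two vertices of one
class. Then there is an edge set $F$ that connects any two vertices of the same
class and satisfies $w(F)\le2\sum_ew_ex_e$.
\end{fact}

\section{The $\ln H_n+O(1)$ upper bound}

This section proves the following theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every game $G$ on an undirected
graph, with arbitrary sets of terminal pairs and a common exponent
$\beta\in[0,1]$, satisfies
\[
  \PoS(G)\le\POPoA(G)\le\ln\rho(G)+C .
\]
Moreover, if $\beta=0$, then for every potential minimizer $N$ and every
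integer $k\ge1$,
\[
  \sum_{e:\,1\le k_e(N)\le k}c_e\le(\ln H_k+C)\,\OPT .
\]
\end{theorem}

\begin{corollary}
Every such game satisfies $\PoS(G)\le\ln H_n+C$. If $\beta>0$, then also
$\PoS(G)\le\ln(1/\beta)+C$. If $\beta=0$, $O$ is a social optimum and
$\bar k=\sum_ec_ek_e(O)/\OPT$, then $\PoS(G)\le\ln(1+\ln\bar k)+C$.
\end{corollary}

\begin{proof}
The first two claims follow from the theorem and~\eqref{eq:classical}. For the
third, Jensen's inequality gives
$\rho(G)\le\sum_{e\in E(O)}\frac{c_e}{\OPT}(1+\ln k_e(O))\le1+\ln\bar k$.
\end{proof}

We first describe the idea for $\beta=0$. Take a potential minimizer and a
threshold $M$. Adding $M$ users to every edge of an optimum raises the potential
by at most $(1+\ln M)\OPT$. We use this room to move the players off the edges
of load below $M$. Up to error terms, it follows that these edges carry
potential at most $(\ln M+O(1))\OPT$. The error caused by an edge decays
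polynomially as its load moves away from $M$, and a random choice of $M$ absorbs
it. Thus the edges of load at most $k$ carry potential at most about
$H_k\cdot\OPT$. An edge of load $k$ has cost $1/H_k$ times its potential, so the
total cost is at most about $\OPT\int_1^\rho dx/x$.

The proof has three parts. Section~\ref{sec:routing} gives a routing lemma that
does not involve games. Section~\ref{sec:threshold} applies it at one threshold,
and Section~\ref{sec:combine} combines the thresholds. Throughout, $p=1/20$.

\subsection{Routing with a small fractional moment}\label{sec:routing}

In the next three lemmas all edges have unit length. We fix a finite graph
$\Gamma$ with distance $d$. For a subgraph $J$, we write $|J|$ for its number of
edges and $d_J$ for the distance inside $J$.

The first lemma deals with one distance scale $\ell$. It confines the shortcuts
of a tree at this scale to the surroundings of a few vertices, and pays for
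these vertices by shortening the tree. Charging each scale to the decrease of a
quantity that starts at the weight of a tree is an idea from the construction
of light spanners; see Le and Solomon~\cite{ls}.

\begin{lemma}\label{lem:scale}
Let $T$ be a tree in $\Gamma$ and let $\ell\ge1$ be an integer. There are a tree
$T'$ in $\Gamma$, a subgraph $J\supseteq T\cup T'$ and a set $Z\subseteq V(T')$
such that, with $\Delta=|T|-|T'|$:
\begin{enumerate}[(a)]
\item $\Delta\ge0$, $|J|\le|T|+7\Delta$, and $Z$ has at most $4\Delta/\ell$
vertices;
\item $d_J(x,V(T'))\le5\ell$ for every $x\in V(T)$;
\item if $x,y\in V(T)$ and $d(x,y)\le\ell$, then $d_J(x,y)\le14\ell$, or both
$d_J(x,Z)$ and $d_J(y,Z)$ are at most $13\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Root $T$ at a vertex $r$. Let $T^\circ$ be the subtree formed by $r$ and the
vertices that have a descendant $\ell$ levels below them. Every $x\in V(T)$ has
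a vertex $x^\circ\in V(T^\circ)$ with $d_T(x,x^\circ)\le\ell$. Let $q$ be the
number of leaves of $T^\circ$ other than $r$. If $q=0$, then $T^\circ$ is the
single vertex $r$, and we take $T'=J=T$ and $Z=\emptyset$. So let $q\ge1$. At
least $\ell$ edges were removed below each of the $q$ leaves, hence
$|T^\circ|\le|T|-q\ell$.

We now modify a tree $Y$, a subgraph $J\supseteq Y$ and a set $Z\subseteq V(Y)$,
maintaining that every vertex of $Y$ outside $Z$ has degree two in $Y$.
Initially $Y=T^\circ$, $J=T$, and $Z$ consists of $r$ and the vertices whose
degree in $T^\circ$ is not two. This set has at most $1+2q\le3q$ elements. We
perform an \emph{exchange} as long as there are $u,v\in V(Y)$ with
\begin{equation}\label{eq:exchange}
  d(u,v)\le7\ell,\qquad d_Y(u,v)>8\ell,\qquad d_Y(u,Z)>8\ell .
\end{equation}
Let $u'$ be the vertex at distance $8\ell$ from $u$ on the $u$-$v$ path of $Y$.
The inner vertices of the $u$-$u'$ path are outside $Z$ and so have degree two.
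Delete them and the $8\ell$ edges of this path from $Y$. Two trees remain, one
containing $u$ and the other containing $v$. A shortest $u$-$v$ path of $\Gamma$
has a subpath that joins these trees and has no inner vertex in either. Add this
subpath to $Y$ and to $J$. Add its two ends, as well as $u$ and $u'$, to $Z$.

An exchange preserves the invariant and deletes no vertex of $Z$. It lowers
$|Y|$ by at least $\ell$, raises $|J|$ by at most $7\ell$, and adds at most four
vertices to $Z$. The process therefore stops, after $g$ exchanges, say. Let $T'$
be the final tree. Then $\Delta\ge(q+g)\ell$, $|J|\le|T|+7g\ell$, and $Z$ has at
most $3q+4g$ vertices. This proves (a).

A vertex deleted in an exchange is within $J$-distance $4\ell$ of $u$ or $u'$,
and these stay in $Z$. For $x\in V(T)$, let $x'=x^\circ$ if $x^\circ\in V(T')$.
Otherwise let $x'$ be a vertex of $Z$ with $d_J(x^\circ,x')\le4\ell$. In both
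cases $x'\in V(T')$ and $d_J(x,x')\le5\ell$, which proves (b).

Finally, let $d(x,y)\le\ell$. If $x'$ and $y'$ are both within $T'$-distance
$8\ell$ of $Z$, the second alternative of (c) holds. Otherwise we may assume
$d_{T'}(x',Z)>8\ell$. Then $x'\notin Z$, so $x'=x^\circ$ and
$d(x',y')\le\ell+\ell+5\ell=7\ell$. Since~\eqref{eq:exchange} fails for
$(x',y')$, we have $d_{T'}(x',y')\le8\ell$. Hence
$d_J(x,y)\le\ell+8\ell+5\ell=14\ell$.
\end{proof}

The pairs close to $Z$ will be handled by the next lemma. Its proof uses the
ball growing technique of Awerbuch~\cite{awerbuch}, stopped at a constant
radius.

\begin{lemma}\label{lem:balls}
Every graph on $z$ vertices has edge sets $A$ and $B$, with $|A|\le2z$ and
$|B|\le z/256$, that have the following property. For every edge $uv$ there are
vertices $u',v'$ that are connected in $B$ and satisfy $d_A(u,u')\le28$ and
$d_A(v,v')\le28$.
\end{lemma}

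\begin{proof}
We delete vertices in rounds. Let $D(v,i)$ be the set of vertices within
distance $i$ of $v$ in the current graph. While there are a vertex $v$ and an
integer $0\le i<14$ with $|D(v,i+1)|\le2|D(v,i)|$, add to $A$ a breadth-first
tree of $D(v,i+1)$ rooted at $v$, and delete $D(v,i)$. This adds at most two
edges per deleted vertex. An edge that disappears in this round has both ends
in $D(v,i+1)$, so the root serves as both of the required vertices.

In the remaining graph, every ball of radius $14$ has at least $2^{14}$
vertices. Choose in it a maximal set of \emph{centers} at pairwise distance more
than $28$. Their balls of radius $14$ are disjoint, so there are at most
$z/2^{14}$ centers. Add to $A$ a breadth-first forest grown from the centers.
It has at most one edge per remaining vertex, so $|A|\le2z$. It joins every
remaining vertex to a center by at most $28$ edges.

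Call two centers adjacent if their distance is at most $57$. Take a spanning
forest of this adjacency graph, and let $B$ contain a shortest path for each of
its edges. Then $|B|\le57z/2^{14}\le z/256$. The centers of the two ends of a
remaining edge are equal or adjacent, and hence connected in $B$.
\end{proof}

Applying both lemmas at all scales gives the backbone and the access network
mentioned in the introduction.

\begin{lemma}\label{lem:halving}
For every tree $T$ in $\Gamma$ there are subgraphs $J$ and $B$ of $\Gamma$, with
$|J|\le224|T|$ and $|B|\le|T|/2$, that have the following property. For all
$s,t\in V(T)$ there are vertices $s',t'$ that are connected in $B$ and satisfy
\[
  d_J(s,s')+d_J(t,t')\le(2^{16}-1)\,d(s,t).
\]
\end{lemma}

\begin{proof}
Let $\ell_j=21^j$, and choose $m$ with $\ell_m\ge2|T|$. Put $T_0=T$. For
$j=0,\dots,m$, apply Lemma~\ref{lem:scale} to $T_j$ and $\ell_j$, and call the
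results $T_{j+1}$, $J_j$, $Z_j$ and $\Delta_j$. Then $\sum_j\Delta_j\le|T|$.
The graph $J_j$ has at most $7\Delta_j$ edges outside $T_j$, and
$T_j\subseteq J_{j-1}$ for $j\ge1$. So $\bigcup_jJ_j$ has at most $8|T|$ edges.

Let $\Gamma_j$ be the graph on $Z_j$ in which two vertices are adjacent if their
distance in $\Gamma$ is at most $27\ell_j$. Apply Lemma~\ref{lem:balls} to
$\Gamma_j$, and replace each edge of the two resulting sets by a shortest path
of $\Gamma$. This gives subgraphs $A_j$ and $B_j$ with
\[
  |A_j|\le27\ell_j\cdot2\cdot\frac{4\Delta_j}{\ell_j}=216\Delta_j,\qquad
  |B_j|\le\frac{27\ell_j}{256}\cdot\frac{4\Delta_j}{\ell_j}\le\frac{\Delta_j}2 .
\]
Thus $J=\bigcup_j(J_j\cup A_j)$ and $B=\bigcup_jB_j$ have the required sizes.

The case $s=t$ is trivial. For $s\ne t$, let $j$ be the least index with
$\ell_j\ge2d(s,t)$. Then $1\le j\le m$ and $\ell_j<42\,d(s,t)$. By
Lemma~\ref{lem:scale}(b), there are $x,y\in V(T_j)$ whose $J$-distances from $s$
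and $t$, respectively, are at most $5(\ell_0+\dots+\ell_{j-1})\le\ell_j/4$.
Hence $d(x,y)\le\ell_j$, and Lemma~\ref{lem:scale}(c) applies.

If $d_J(x,y)\le14\ell_j$, take $s'=t'=y$. Otherwise $x$ and $y$ are within
$J$-distance $13\ell_j$ of vertices $u,v\in Z_j$, and $d(u,v)\le27\ell_j$. If
$u=v$, take $s'=t'=u$. If not, $uv$ is an edge of $\Gamma_j$, and we take for
$s',t'$ the vertices that Lemma~\ref{lem:balls} provides for it. In every case,
each of $d_J(s,s')$ and $d_J(t,t')$ is at most
$(\frac14+13+28\cdot27)\ell_j\le770\ell_j$. The claim follows because
$2\cdot770\cdot42<2^{16}-1$.
\end{proof}

We now iterate Lemma~\ref{lem:halving}. In each round the backbone halves while
distances grow by a factor of at most $2^{16}$. For the $p$-th moment of the
loads, the first effect outweighs the second.

\begin{lemma}\label{lem:routing}
Let $w\ge0$ be edge weights on a finite undirected graph, and let $F$ be an edge
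set. Let $L$ be a finite list of vertex pairs, possibly with repetitions, each
connected in $F$. Put $D=\sum_{(u,v)\in L}d_w(u,v)$. One can choose a $u$-$v$
path for every $(u,v)\in L$ so that the numbers $y_e$ of chosen paths through
the edges satisfy
\[
  \sum_{e:\,y_e>0}w_e\le K_0\,w(F)
  \qquad\text{and}\qquad
  \sum_ew_e\,y_e^{\,p}\le K_0\,w(F)^{1-p}D^p,
\]
where $K_0=5000$.
\end{lemma}

\begin{proof}
There are finitely many choices of paths, and both sides of both inequalities
are continuous and homogeneous of degree one in $w$. So it suffices to treat
positive rational weights, and by scaling, positive integer weights. After
subdividing each edge $e$ into $w_e$ edges, we may assume unit weights.

Let $F_0=F$. Given $F_i$, apply Lemma~\ref{lem:halving} to a spanning tree of
each of its components. Let $J_i$ be the union of the resulting graphs $J$, and
$F_{i+1}$ the union of the resulting graphs $B$. Then $|F_i|\le2^{-i}|F|$ and
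$|J_i|\le224\cdot2^{-i}|F|$. In particular, $F_i$ eventually has no edges.

For a pair $(u_0,v_0)\in L$ we define pairs $(u_i,v_i)$ connected in $F_i$,
stopping as soon as $u_i=v_i$. If $u_i\ne v_i$, Lemma~\ref{lem:halving} gives a
pair $(u_{i+1},v_{i+1})$ connected in $F_{i+1}$. It also gives a
$u_i$-$u_{i+1}$ path and a $v_i$-$v_{i+1}$ path in $J_i$, of total length at
most $(2^{16}-1)d(u_i,v_i)$. We call these the paths of round $i$. By the
triangle inequality, $d(u_{i+1},v_{i+1})\le2^{16}d(u_i,v_i)$. The paths of all
rounds form a $u_0$-$v_0$ walk, and we choose a $u_0$-$v_0$ path inside it.

All chosen paths lie in $\bigcup_iJ_i$, which has at most $448|F|$ edges. This
gives the first inequality. Let $y_{e,i}$ count the paths of round $i$ through
$e$, over all pairs of $L$. Then $y_e\le\sum_iy_{e,i}$ and
$\sum_ey_{e,i}\le2^{16(i+1)}D$. Subadditivity of $y\mapsto y^p$ and H\"older's
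inequality give
\[
  \sum_ey_e^{\,p}\le\sum_i\sum_{e\in J_i}y_{e,i}^{\,p}
  \le\sum_i|J_i|^{1-p}\bigl(2^{16(i+1)}D\bigr)^p
  \le448\,|F|^{1-p}D^p\sum_{i\ge0}2^{-(1-17p)i}.
\]
As $1-17p=3/20$, the last sum is less than $11$.
\end{proof}

\subsection{The comparison at one threshold}\label{sec:threshold}

For the rest of the section, fix a game $G$, a potential minimizer $N$ and a
social optimum $O$. Write $k_e=k_e(N)$ and $R=E(N)\setminus E(O)$. Note that
$\sum_{e\in E(O)}c_e\le\OPT$.

Let $M\ge1$ be real. An edge outside $E(O)$ is \emph{light} if $k_e<M$, which
includes the case $k_e=0$, and \emph{heavy} otherwise. The heavy edges and the
edges of $E(O)$ are called \emph{solid}. In the comparison profile, each player
may keep her solid edges and gives up her light ones. The next lemma says which
pairs of vertices she then has to reconnect. Some care is needed because $N_i$
may pass through solid edges that are far from the part of $O$ serving player
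$i$.

\begin{lemma}\label{lem:pairs}
Let $w\ge0$ be edge weights, and put
\[
  W=\sum_{e\text{ solid}}w_e+\sum_{e\text{ light}}w_e\frac{k_e}M .
\]
There are an edge set $F$ and lists $L_1,\dots,L_n$ of vertex pairs such that:
\begin{enumerate}[(a)]
\item every listed pair is connected in $F$, and $w(F)\le2W$;
\item $\sum_i\sum_{(u,v)\in L_i}d_w(u,v)\le3MW$;
\item the solid edges of $N_i$, together with any paths joining the pairs of
$L_i$, connect every terminal pair of player $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give capacity $M$ to each solid edge and capacity $k_e$ to each light edge $e$.
Take the tree of Fact~\ref{fact:gh} and root it. Delete the tree edges whose
cuts have capacity less than $M$, and call the vertex sets of the remaining
components \emph{classes}. The classes inherit the structure of a rooted tree.

A cut that separates two vertices of one class separates the ends of an
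undeleted tree edge, so its capacity is at least $M$. We may therefore apply
Fact~\ref{fact:sf} with $x_e$ equal to the capacity of $e$ divided by $M$. It
gives a set $F$ that connects every class and has $w(F)\le2W$. Each pair that we
list will lie inside one class, so (a) holds.

For a class $X$, let $S_X$ be the union of $X$ and all classes below it. The cut
$\partial S_X$ belongs to a deleted tree edge, or is empty if $X$ is the root
class. Its capacity is thus less than $M$. So it contains only light edges, and
fewer than $M$ players use one of its edges in $N$. We say that these players
\emph{cross} $X$. Two distinct classes $X,X'$ are separated by $S_X$ or by
$S_{X'}$. Consequently every solid edge has both ends in one class, and every
component of $E(O)$ lies inside one class.

Call a component $Q$ of the forest $N_i$ \emph{anchored at $X$} if it meets the
class $X$ and player $i$ does not cross $X$. In that case $V(Q)\subseteq S_X$.
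Any other class $X'$ that meets $Q$ is then strictly below $X$. So $Q$ has
vertices both inside and outside $S_{X'}$, and player $i$ crosses $X'$. In
particular, a component is anchored at no more than one class.

The list $L_i$ consists of the following pairs.
\begin{enumerate}
\item For each class crossed by $i$, and each edge of $E(O)$ inside that class,
list the two ends of the edge.
\item For each component $Q$ of $N_i$ anchored at a class $X$, remove from $Q$
the solid edges inside $X$. For each tree $Q'$ that remains, order the vertices
of $V(Q')\cap X$ by a depth-first traversal of $Q'$, and list the consecutive
pairs.
\end{enumerate}

For (b), the distances of the pairs listed for a tree $Q'$ sum to at most
$2w(Q')$. Every edge of $Q'$ is a light edge of $N_i$ or a solid edge inside a
class crossed by $i$. Hence the weight of a light edge $e$ is charged at most
$2k_e$ times in total. The weight of a solid edge is charged only by the fewer
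than $M$ players who cross its class, and at most three times by each. The sum
in (b) is therefore at most $3MW$.

For (c), let $s\ne t$ be a terminal pair of player $i$. It is connected in
$E(O)$ by a path inside one class $X$. If $i$ crosses $X$, the pairs of the
first kind connect $s$ to $t$. Otherwise the component $Q$ of $N_i$ containing
$s$ and $t$ is anchored at $X$. Cut the $s$-$t$ path of $Q$ at its vertices in
$X$. Each piece is either a solid edge inside $X$, or a path between two
vertices of $X$ in one tree $Q'$. The player has the former, and the pairs of
the second kind connect the ends of the latter.
\end{proof}

We now route these pairs by Lemma~\ref{lem:routing}. The weights are chosen to
reflect how much additional load on each edge raises the potential.

\begin{lemma}\label{lem:threshold}
Let $K=10K_0/p^2$ and suppose that $\beta\le p$. For every real $M\ge1$,
\begin{equation}\label{eq:threshold}
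  \sum_{e\in R:\,k_e<M}c_e\varphi(k_e)\le\bigl(h(M)+KM^\beta\bigr)\OPT
  +K\sum_{e\in R}c_e\varphi(k_e)\min\Bigl\{\frac{k_e}M,\frac M{k_e}\Bigr\}^p .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pairs} with the weights
\[
  w_e=\begin{cases}
    c_e\,M^\beta&\text{if }e\in E(O),\\
    c_e\,k_e^\beta\,(M/k_e)^p&\text{if $e$ is heavy},\\
    c_e\,h(M)&\text{if $e$ is light}.
  \end{cases}
\]
Then apply Lemma~\ref{lem:routing} to $F$ and the concatenation of
$L_1,\dots,L_n$. Put $\psi_e=1+(y_e/M)^p$ if $y_e>0$, and $\psi_e=0$ otherwise.
The two lemmas give
\begin{equation}\label{eq:psi}
  \sum_ew_e\psi_e\le2K_0W+K_0(2W)^{1-p}(3W)^p\le5K_0W .
\end{equation}
By Lemma~\ref{lem:pairs}(c), the solid edges of $N_i$ and the paths chosen for
$L_i$ contain a strategy of player $i$. Let $P$ be the profile of these
strategies. Its load is at most $y_e$ on a light edge $e$, and at most $k_e+y_e$
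on a solid edge $e$. Since $\Phi(N)\le\Phi(P)$,
\begin{equation}\label{eq:compare}
  \sum_{e\text{ light}}c_e\varphi(k_e)\le\sum_{e\text{ light}}c_e\varphi(y_e)
  +\sum_{e\text{ solid}}c_e\bigl(\varphi(k_e+y_e)-\varphi(k_e)\bigr).
\end{equation}
The left-hand side is that of~\eqref{eq:threshold}. On the right, only edges
with $y_e\ge1$ contribute. For every integer $y\ge1$ we have
\begin{equation}\label{eq:phiy}
  \varphi(y)\le h(y)\le h(M)+\frac{M^\beta}p\Bigl(\frac yM\Bigr)^p .
\end{equation}
This is clear for $y\le M$, and follows from~\eqref{eq:h3} and~\eqref{eq:h4} for
$y>M$. We bound the terms on the right of~\eqref{eq:compare} by the type of the
edge.
\begin{itemize}
\item $e$ is light. By~\eqref{eq:phiy} and $M^\beta\le h(M)$, its term is at
most $w_e\psi_e/p$.
\item $e\in E(O)$. The increments of $\varphi$ do not increase, so its term is
at most $c_e\varphi(y_e)$. By~\eqref{eq:phiy}, this is at most
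$c_eh(M)+w_e\psi_e/p$.
\item $e$ is heavy. By~\eqref{eq:h4} and $(1+a)^p\le1+a^p$,
\[
  \varphi(k_e+y_e)-\varphi(k_e)\le\int_{k_e}^{k_e+y_e}u^{\beta-1}\,du
  =k_e^\beta\Bigl(h\Bigl(1+\frac{y_e}{k_e}\Bigr)-1\Bigr)
  \le\frac{k_e^\beta}p\Bigl(\frac{y_e}{k_e}\Bigr)^p ,
\]
so its term is at most $w_e\psi_e/p$.
\end{itemize}
With~\eqref{eq:psi}, the right-hand side of~\eqref{eq:compare} is at most
$h(M)\OPT+5K_0W/p$.

It remains to bound $W$. The edges of $E(O)$ contribute at most $M^\beta\OPT$.
A heavy edge contributes at most $c_e\varphi(k_e)(M/k_e)^p$. A light edge with
$k_e=0$ contributes nothing. For a light edge with $k_e\ge1$, put $z=M/k_e>1$.
Then $h(z)\le z^p/p$ by~\eqref{eq:h4}. By~\eqref{eq:h3} and~\eqref{eq:h1}, the
edge contributes
\[
  \frac{c_eh(M)}z\le\frac{c_eh(k_e)h(z)}z\le\frac2p\,c_e\varphi(k_e)z^{p-1}
  \le\frac2p\,c_e\varphi(k_e)\Bigl(\frac{k_e}M\Bigr)^p .
\]
Adding these contributions proves~\eqref{eq:threshold}.
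\end{proof}

\subsection{Combining the thresholds}\label{sec:combine}

For $x\ge1$, define
\[
  \Psi(x)=\sum_{e\in R:\,\varphi(k_e)\le x}c_e\varphi(k_e).
\]
The last sum in~\eqref{eq:threshold} is concentrated on the edges whose load is
close to $M$. We draw $\ln M$ from a distribution with a slowly decaying tail.
Then every load is much more likely to lie below $M$ than close to $M$, and the
left-hand side of~\eqref{eq:threshold} pays for this sum edge by edge. Put
$\delta=p/(3K)$.

\begin{lemma}\label{lem:profile}
There is an absolute constant $C_1$ such that, if $\beta\le\delta/2$, $x\ge1$
and $\beta x\le1$, then
\[
  \Psi(x)\le\bigl(x+C_1\ln(x+1)\bigr)\OPT .
\]
\end{lemma}

\begin{proof}
Let $m\ge1$ be the largest integer with $\varphi(m)\le x$. By~\eqref{eq:h1}
and~\eqref{eq:h2}, $h(m)\le x+1$ and $m^\beta\le2$. Let $U$ be exponentially
distributed with rate $\delta$, and put
\[
  b=\frac{\ln(K(x+1))}p,\qquad\tau=\ln m+b+U,\qquad M=\exp(\tau).
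\]
Taking expectations in~\eqref{eq:threshold} gives
\begin{equation}\label{eq:average}
  \sum_{e\in R}c_e\varphi(k_e)\,a(\ln k_e)\le\Ex\bigl[h(M)+KM^\beta\bigr]\,\OPT,
\end{equation}
where $a(t)=\Pr[\tau>t]-K\,\Ex[\exp(-p|\tau-t|)]$.

We first show that $a(t)\ge0$ for all $t$. The tail of $\tau$ is
$\sigma(s)=\Pr[\tau>s]=\exp(-\delta\max\{0,s-\ln m-b\})$, and its density at
$s$ is at most $\delta\sigma(s)$. We have $\sigma(s)\le\sigma(t)$ for $s\ge t$,
and $\sigma(s)\le\sigma(t)\exp(\delta(t-s))$ for $s\le t$. Since
$\delta\le p/2$,
\[
  \Ex[\exp(-p|\tau-t|)]\le\delta\sigma(t)\Bigl(\frac1p+\frac1{p-\delta}\Bigr)
  \le\frac{3\delta}p\,\sigma(t)=\frac{\sigma(t)}K .
\]
So $a(t)\ge0$. If $t\le\ln m$, then always $\tau-t\ge b$, and therefore
$a(t)\ge1-K\exp(-pb)=x/(x+1)$. The edges counted in $\Psi(x)$ have $k_e\le m$.
Hence the left-hand side of~\eqref{eq:average} is at least
$\frac x{x+1}\Psi(x)$.

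For the right-hand side, \eqref{eq:h3} and~\eqref{eq:h4} give
\[
  h(M)+KM^\beta\le x+1+2(b+U+K)\exp(\beta b)\exp(\beta U).
\]
As $\beta\ln(x+1)\le\beta x\le1$, we have $\beta b\le(1+\ln K)/p$, an absolute
constant. As $\beta\le\delta/2$, we have $\Ex[\exp(\beta U)]\le2$ and
$\Ex[U\exp(\beta U)]\le4/\delta$. The expectation in~\eqref{eq:average} is thus
at most $x+O(b)=x+O(\ln(x+1))$, with absolute implied constants. Multiplying by
$1+1/x$ proves the lemma.
\end{proof}

The remaining step is a summation by parts, as in the multicast proof
of~\cite{group}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\beta>\delta/2$, then $\POPoA(G)\le2/\delta$ by~\eqref{eq:classical}. So let
$\beta\le\delta/2$, and let $x\ge1$ satisfy $\beta x\le1$. For $1\le v\le x$ we
have $1/v=1/x+\int_v^xs^{-2}\,ds$. Use this with $v=\varphi(k_e)$, multiply by
$c_e\varphi(k_e)$, and sum over the edges. With Lemma~\ref{lem:profile} and
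$\int_1^\infty s^{-2}\ln(s+1)\,ds=2\ln2$, we obtain
\begin{equation}\label{eq:parts}
  \sum_{e\in R:\,\varphi(k_e)\le x}c_e
  =\frac{\Psi(x)}x+\int_1^x\frac{\Psi(s)}{s^2}\,ds
  \le(\ln x+1+3C_1)\,\OPT .
\end{equation}
For $\beta=0$, taking $x=H_k$ and adding the edges of $E(O)$ proves the second
claim of the theorem.

For the first claim, take $x=\rho=\rho(G)$, which is allowed
by~\eqref{eq:classical}. The edges with $\varphi(k_e)>\rho$ satisfy
$\sum c_e\le\Phi(N)/\rho=\OPT$, and the edges of $E(O)$ also satisfy
$\sum c_e\le\OPT$. Moreover, $\beta\Phi(N)=\beta\rho\,\OPT\le\OPT$.
By~\eqref{eq:h2} and~\eqref{eq:parts},
\[
  \cost(N)=\sum_{e\in E(N)}c_ek_e^\beta\le\sum_{e\in E(N)}c_e+\beta\Phi(N)
  \le(\ln\rho+4+3C_1)\,\OPT .
\]
Since $N$ was an arbitrary potential minimizer, the theorem holds with
$C=\max\{2/\delta,\,4+3C_1\}$.
\end{proof}

\section{Conclusion}

On undirected graphs, the ratio of the cost of a potential minimizer to the
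optimum is at most the logarithm of the classical potential bound, plus a
constant. This holds for any sets of terminal pairs and for any common exponent
$\beta\in[0,1]$. For Shapley network design games it replaces $H_{n/2}+o(1)$ and
$O((\log\log n)^2)$ by $\ln\ln n+O(1)$.

We have proved no matching lower bound, and we do not know whether the
coefficient of $\ln\ln n$ can be made smaller than one. We made no attempt to
optimize $C$, and a bound that is useful for moderate $n$ would need a more
economical routing lemma. It would also be interesting to know which other
concave edge costs admit a bound that is logarithmic in $\rho$.

\end{document}
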